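# The Discontinuity in Pattern Inference Is Unique among Regular Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reidenbach proved that the terminal-free E-pattern languages are inferrable from positive data if the variables range over a free monoid with at least three generators. We show that neither freeness nor finite generation is needed. If the variables range over an arbitrary regular submonoid $M$ of a free monoid, then the resulting class is inferrable if and only if $M$ is not free of rank two. In particular, the negative result for binary alphabets disappears when a single one-letter word is excluded from the range of the variables. We also determine all morphisms, injective or not, after whose application to the data the original language can still be identified.

## 1 Introduction

A pattern, in the sense of Angluin [Ang79], is a string of variables and terminal symbols, and it describes the words obtained by replacing its variables consistently with terminal words. If the empty word is an admissible replacement, as proposed by Shinohara [Shi82], one speaks of *E-pattern languages*. Patterns without terminal symbols are called *terminal-free*. For example, $x_1x_1x_2x_2$ describes the products of two squares.

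In Gold's model of inference from positive data [Gol67], the learnability of the terminal-free E-pattern languages depends on the alphabet in an unusual way. They are learnable over unary and infinite alphabets [Mit98], but not over two letters [Rei02]. The main theorem of [Rei04], which is our starting point, states that they are learnable again over every finite alphabet with at least three letters. For three and four letters this does not extend to patterns with terminals [Rei08]. More recently, Mousawi and Zilles have obtained negative results over two letters for patterns whose variables are related by reversal [MZ25] or by equal length [MZ26].

In all these results a variable may be replaced with any word. Variables with restricted ranges have been examined as *typed patterns* by Koshiba [Kos95] and by Geilke and Zilles [GZ12], who give efficient algorithms under structural conditions on the types. E-patterns with regular constraints are known to have an undecidable equivalence problem [NW24]. To our knowledge, however, the theorem of [Rei04] has not been extended to ranges without unique factorisation. Its proof uses two letters to synchronise competing substitutions and a third one to mark a variable. If the letters are replaced with generators that satisfy relations, then such a marker may vanish, move, or turn up elsewhere in the word.

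In this paper we give a complete answer for all ranges $M=D^*$, where $D$ is an arbitrary regular language: *the terminal-free E-pattern languages over $M$ are learnable unless $M$ is isomorphic to $\{0,1\}^*$.* The theorem of [Rei04] is the case where $D$ consists of letters. That paper also asks for a language theoretical explanation of the special role of two letters. Our proof offers one, since it derives from the failure of learning that the range of the variables has a free basis of two elements.

## 2 Definitions and Preliminary Results

We refer to [Lot83] for combinatorics on words and to [LS77] for free groups.

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. We regard words as elements of the free group over $\Sigma$, and $\langle\cdots\rangle$ denotes the generated subgroup. The length $|\cdot|$ of words extends to a homomorphism from this group to $\mathbb Z$. Subgroups of a free group are free, and two non-commuting elements form a basis of the subgroup they generate.

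Let $M$ be a submonoid of $\Sigma^*$. An *atom* of $M$ is a non-empty word in $M$ that is not a product of two non-empty words in $M$. Every word in $M$ is a product of atoms, in general in several ways. We call $M$ *binary* if it is generated by two non-commuting words or, equivalently, if it is isomorphic to $\{0,1\}^*$.

From now on, a *pattern* is a non-empty word $\alpha$ over a countably infinite set $X$ of variables. We write $\mathrm{var}(\alpha)$ for the set of its variables and $|\alpha|_x$ for the number of occurrences of $x$. Define
$$L_M(\alpha):=\{\sigma(\alpha)\mid \sigma:X^*\to M\text{ is a morphism}\},$$
and let $\mathrm{ePAT}_{\mathrm{tf},M}$ be the class of all these languages. The usual terminal-free E-pattern languages arise for $M=\Sigma^*$. If $\tau(\alpha)=w$, then the images of the successive symbols of $\alpha$ divide $w$ into $|\alpha|$ *blocks*.

Two patterns are *morphically equivalent* if each is a morphic image of the other. They then have the same language over every $M$. A pattern is *succinct* if no shorter pattern is morphically equivalent to it. A succinct equivalent of a given pattern can be found by finite search. The following is well known (cf. [RS09]).

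**Fact 1.** *If $\alpha$ is succinct and $\phi(\alpha)=\alpha$ for a morphism $\phi$, then $\phi$ is the identity on $\mathrm{var}(\alpha)$.*

Indeed, if $\phi$ erased some variables of $\alpha$, then deleting them would yield a shorter equivalent pattern. Otherwise the claim follows by comparing lengths.

For a primitive word $r$, an *$r$-run* of $w$ is a maximal interval of $w$ that spells a factor of $r^\omega=rrr\cdots$. We need some standard facts, the last of which follows from the theorem of Fine and Wilf.

**Fact 2.** *Two non-empty words commute iff they have the same primitive root. A primitive word $r$ occurs in $r^\omega$ only at multiples of $|r|$. If an $r$-run and an $r'$-run share at least $|r|+|r'|$ letters, then $r$ and $r'$ are conjugate and the runs coincide; for $r=r'$, already $|r|$ common letters suffice.*

Thus, in an $r$-run of length at least $|r|$, every position between letters, including the two ends, has a well-defined *phase* modulo $|r|$.

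A *text* for a language is an infinite sequence that lists exactly its words. We write $\mathrm{ePAT}_{\mathrm{tf},M}\in\text{LIM-TEXT}$ if there is a computable strategy which, on the growing initial segments of any text for any $L_M(\alpha)$, converges to a pattern $\beta$ with $L_M(\beta)=L_M(\alpha)$. A *telltale* for $L_M(\alpha)$ is a finite set $T\subseteq L_M(\alpha)$ such that no $\beta$ satisfies $T\subseteq L_M(\beta)\subsetneq L_M(\alpha)$. For regular $M$, membership in $L_M(\alpha)$ is decidable uniformly in $\alpha$. Hence Angluin's criterion [Ang80] applies:

**Fact 3.** *Let $M$ be regular. Then $\mathrm{ePAT}_{\mathrm{tf},M}\in\text{LIM-TEXT}$ iff there is an algorithm that, given $\alpha$, enumerates a telltale for $L_M(\alpha)$.*

Finally, we use the negative result of [Rei02]:

**Fact 4.** $\mathrm{ePAT}_{\mathrm{tf},\{0,1\}^*}\notin\text{LIM-TEXT}$.

## 3 On the Learnability of $\mathrm{ePAT}_{\mathrm{tf},M}$

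One might expect every regular monoid that is sufficiently close to $\{0,1\}^*$ to inherit Fact 4. At least, a third atom cannot simply take over the role of a third letter:

*Example 1.* Let $h(\mathtt a)=0$, $h(\mathtt b)=01$, $h(\mathtt c)=10$. The telltales of [Rei04] consist of factors $\mathtt{ab}^n\mathtt a$ and of a marker $\mathtt c$ in the image of one variable. Since $h(\mathtt{ab}^n\mathtt a)=h(\mathtt{aac}^n)$, their images can be factorised so that the intended marker is used for every variable.

Nevertheless, no further negative case exists:

**Theorem 1.** *Let $M$ be a regular submonoid of $\Sigma^*$. Then $\mathrm{ePAT}_{\mathrm{tf},M}\in\text{LIM-TEXT}$ iff $M$ is not binary.*

The proof is given in Section 3.1. We first note two consequences. The first applies, for instance, to $M=\{0,1\}^*\setminus\{1\}$.

**Corollary 1.** *If $M$ is a proper cofinite submonoid of $\{0,1\}^*$, then $\mathrm{ePAT}_{\mathrm{tf},M}\in\text{LIM-TEXT}$.*

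*Proof.* For large $n$, $M$ contains $0^n,0^{n+1},1^n,1^{n+1}$. If two words generated $M$, they would therefore be $0$ and $1$. □

The second concerns the usual terminal-free E-pattern languages, presented through a known encoding that may lose information. The main theorem of [Rei04] is its positive part for the identity morphism.

**Corollary 2.** *Let $\Gamma$ be a finite alphabet, $|\Gamma|\ge2$, and $h:\Gamma^*\to\Sigma^*$ a morphism. The following are equivalent:*

1. *Some strategy converges, for every $\alpha$ and every text for $h(L_{\Gamma^*}(\alpha))$, to a pattern $\beta$ with $L_{\Gamma^*}(\beta)=L_{\Gamma^*}(\alpha)$.*
2. *The monoid $h(\Gamma^*)$ is non-commutative and has at least three atoms.*

*Proof.* For $M=h(\Gamma^*)$ we have $h(L_{\Gamma^*}(\alpha))=L_M(\alpha)$. Under condition 2, Theorem 1 provides a strategy converging to some $\beta$ with $L_M(\beta)=L_M(\alpha)$. By Lemma 2(a) below, $\alpha$ and $\beta$ are morphically equivalent.

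If condition 2 fails, then $M$ is binary or commutative. In the former case, condition 1 contradicts Theorem 1. In the latter, $x_1x_1$ and $x_1x_2x_2x_1$ have the same language over $M$, but not over $\Gamma^*$. □

### 3.1 Proof of the Main Result

We begin with a family of test words and a learnability criterion. These adapt known ideas: the use of unsplit keys goes back to the characterisation of inclusion in [JSSY95] (see also [Fil88]), and the criterion is a version for atoms of the marker criterion in [Rei04, Theorem 4] and [Rei08]. The main work then consists in showing that $M$ is binary whenever the criterion fails.

Until the final proof of Theorem 1, $M$ is regular and non-commutative, and $G:=\langle M\rangle$.

Given non-commuting $s,t\in M$ and $N\geq2$, we define *segments*
$$S_j:=s^N\,t\,s^{jN}\,t\,s^N\qquad(j\ge3).$$
A *probe* is an expression
$$z=z_0\,y_1^{n_1}z_1\qquad\text{or}\qquad z=z_0\,y_1^{n_1}z_1\,y_2^{n_2}z_2,$$
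with fixed words $z_i$ and fixed non-empty words $y_i$, whose value is in $M$ for all $n_1,n_2\ge1$. The individual words $z_i,y_i$ need not be in $M$.

Every construction below uses a fixed finite set of indices $j$. The numbers $N$, $n_2$, $n_1$ are always chosen in this order, each sufficiently large with respect to the fixed data and the numbers chosen before it. An occurrence of a word is *displayed* if it is one of the factors in the defining product.

**Lemma 1.** *Let $w$ be a product of segments and copies of $z$, where each copy of $z$ stands between two segments. Then each $S_j$ in use contains a word $\kappa_j$, its key, that occurs once in every displayed $S_j$ and nowhere else in $w$.*

*Proof.* Let $p$ be the primitive root of $s$. By Fact 2, $sts$ is not a factor of $p^\omega$. So the $p$-run containing the middle power of $S_j$ lies strictly inside $sts^{jN}ts$, and its length is between $jN|s|$ and $jN|s|+2|st|$. Let $\kappa_j$ be this run together with its two neighbouring letters.

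Consider any other $p$-run. It contains no displayed $sts$, and it shares fewer than $|p|$ letters with each middle power. If it shares at least $|p|+|y_i|$ letters with some $y_i^{n_i}$, then it contains this power and is longer than all segments in use. Otherwise its length is at most $2N|s|+C$, where $C$ depends only on the fixed words.

For large $N$, the middle runs of the displayed copies of $S_j$ are therefore the only $p$-runs of their length. Every occurrence of $\kappa_j$ exhibits a $p$-run of that length. □

**Definition 1.** Let $\alpha$ be succinct, $x\in\mathrm{var}(\alpha)$, and $z$ a probe. For $y\neq x$ let $\sigma(y)$ be a product of $|\alpha|$ segments, and let
$$\sigma(x):=P\,S\,z\,S'\,Q,$$
where $S,S'$ are segments and $P,Q$ are products of $|\alpha|$ segments each. All segments in this definition are distinct. We call $w=\sigma(\alpha)$ a *test word*, and the displayed copies of $SzS'$ its *cores*.

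**Lemma 2.**

*(a) For all patterns $\alpha,\beta$: $L_M(\beta)\subseteq L_M(\alpha)$ iff $\phi(\alpha)=\beta$ for some morphism $\phi$.*

*(b) Let $w=\sigma(\alpha)$ be a test word and $\tau(\alpha)=w$. For every occurrence of $x$, its $\tau$-block contains the core of its $\sigma$-block. The core has the same position in all these $\tau$-blocks.*

*Proof.* (a) The *if* part is immediate. For the converse, let $\sigma$ map every variable of $\beta$ to a product of $|\alpha|$ segments, using no segment twice, and let $\tau(\alpha)=\sigma(\beta)$. Each of the $|\alpha|-1$ boundaries between $\tau$-blocks splits at most one occurrence of a key. So for every $y\in\mathrm{var}(\beta)$ we can choose a key in $\sigma(y)$ none of whose occurrences is split. For $y'\in\mathrm{var}(\alpha)$, let $\phi(y')$ list, from left to right, the variables belonging to the occurrences of chosen keys in $\tau(y')$. By Lemma 1, $\phi(\alpha)=\beta$.

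(b) Apply this construction with $\beta=\alpha$, choosing the key for $x$ in $P$. By Fact 1, $\phi$ is the identity. Hence the $i$-th $\tau$-block contains exactly one occurrence of a chosen key, namely the one in the $i$-th $\sigma$-block. The same holds if the key for $x$ is chosen in $Q$. So every $\tau$-block of $x$ contains the corresponding core, whose position is determined by the unique occurrence of the key in $\tau(x)$. □

**Definition 2.** A *parse* of $w\in L_M(\alpha)$ consists of a morphism $\tau:X^*\to M$ with $\tau(\alpha)=w$ and one factorisation into atoms of each $\tau(y)$, $y\in\mathrm{var}(\alpha)$. It *singles out* $x$ if some atom is used exactly once for $\tau(x)$ and is not used for any other $\tau(y)$. The word $w$ *marks* $x$ if all its parses single out $x$.

Note that the atom may depend on the parse.

**Lemma 3.** *If every $x\in\mathrm{var}(\alpha)$ is marked by a word $w_x\in L_M(\alpha)$, then $T=\{w_x\mid x\in\mathrm{var}(\alpha)\}$ is a telltale for $L_M(\alpha)$.*

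*Proof.* Let $T\subseteq L_M(\beta)\subseteq L_M(\alpha)$. By Lemma 2(a), $\beta=\phi(\alpha)$ for some $\phi$. Given $x$, choose $\tau':X^*\to M$ with $\tau'(\beta)=w_x$, and factorise the images of the variables under $\tau'$ into atoms. This yields a parse of $w_x$ with morphism $\tau'\circ\phi$.

The atom that singles out $x$ stems from a variable $\hat x$. This variable must occur exactly once in $\phi(x)$ and in no other $\phi(y)$, $y\in\mathrm{var}(\alpha)$. The morphism that sends every $\hat x$ to $x$ and erases all other variables maps $\beta$ to $\alpha$. Thus $L_M(\alpha)\subseteq L_M(\beta)$. □

The essential part of our reasoning is the following statement.

**Theorem 2.** *Let $M$ be regular and non-commutative, and let $\alpha$ be succinct. If some $x\in\mathrm{var}(\alpha)$ is marked by no word in $L_M(\alpha)$, then $M$ is binary.*

We assume the hypothesis of Theorem 2 throughout Lemmas 4 to 9.

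For every test word $w$ we fix a parse that does not single out $x$. It divides $w$ into occurrences of atoms, called *pieces*. Their end positions are called *cuts*. We identify a cut with the prefix of $w$ ending there, so cuts are elements of $M$. By Lemma 2(b), all cores are cut in the same way.

Moreover, every piece that meets the first core has a *twin*: a different piece that spells the same atom and meets no core other than possibly the first. Indeed, since $x$ is not singled out, the atom is used again in the same block or in a block of another variable.

Let $r_i$ be the primitive root of $y_i$, and let $R_i$ be the $r_i$-run containing the displayed $y_i^{n_i}$ of the first core. We only use probes for which $R_1\ne R_2$, if both exist. By Fact 2, these runs overlap in a bounded number of letters and neither contains a whole segment. Hence $R_i$ lies inside the core, and it exceeds $y_i^{n_i}$ by a number of letters bounded independently of $n_1,n_2$.

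**Lemma 4.** *The run $R_1$ contains two cuts of the same phase. If $R_2$ exists and does not contain two such cuts, then $r_1$ and $r_2$ are conjugate, and some cut in $R_2$ has the same phase, with respect to $r_1$, as a cut in $y_1^{n_1}$ at distance at least $2|y_1|$ from both ends of this power.*

*Proof.* Suppose that $R=R_i$ has no two cuts of the same phase, and put $r=r_i$. Then $R$ contains at most $|r|$ cuts. So some piece $e$ intersects $R$ in an interval $J$ with $|J|\ge|R|/(|r|+1)$. Let $J'$ be the corresponding interval of a twin $e'$.

The number of letters of $w$ outside $R_1,R_2$ and their copies in the other cores is bounded independently of $n_1,n_2$. Therefore $J'$ has a long overlap with $R_1$ or $R_2$. By Fact 2, the $r$-run $R'$ containing $J'$ is one of these two runs.

If $e$ extends beyond the left end of $R$, then the letter preceding $J$ belongs to $e$ and breaks the period. In that case $J'$ begins at the left end of $R'$. The same holds on the right.

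Suppose $R'=R$. If $e$ extends beyond an end of $R$, then $e$ and $e'$ have the same position, which is impossible. Otherwise both lie in $R$, and their left ends are distinct cuts of the same phase, again a contradiction.

Thus $R'\ne R$, and $r_1,r_2$ are conjugate. Since $n_1$ is large relative to $n_2$, we must have $R=R_2$ and $R'=R_1$, and we may assume $|R_1|\ge3|R_2|$. The piece $e$ cannot extend beyond both ends of $R_2$, as this would give $J'=R_1$. If it extends beyond exactly one end, consider the opposite ends of $J$ and $J'$. If it extends beyond neither, consider an end of $J'$ at distance at least $|J|$ from both ends of $R_1$, and the corresponding end of $J$.

In both cases we obtain two cuts of the same phase, one in $R_2$ and one at distance at least $|J|$ from both ends of $R_1$. As $|J|$ grows with $n_2$, the claim follows. □

Let $w_i$ be the prefix of $w$ preceding $y_i^{n_i}$ in the first core. Every cut $w'$ in $R_i$ can be written in the free group as $w_iy_i^j\gamma$, where $j\in\mathbb Z$ and $\gamma$ is a proper prefix of $y_i$. We call $\gamma$ its *residue*. If $w'v$ is a later cut in $R_i$ of the same phase, then
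$$v=\gamma^{-1}r_i^k\gamma\in M\quad\text{for some }k\ge1.\tag{1}$$

The next notion permits us to count atoms without knowing the factorisation.

**Definition 3.** A *weight* is a non-zero homomorphism $f:G\to\mathbb Z$ such that $f\ge0$ on $M$ and the monoid $M_f:=\{v\in M\mid f(v)=0\}$ contains a non-empty word.

The weights of the cuts of a test word are non-decreasing from left to right.

**Lemma 5.** *There exists a weight.*

*Proof.* As $G$ is free of rank at least two, there is a homomorphism $g:G\to\mathbb Z$ that is not a rational multiple of the length. It suffices to show that $g(v)/|v|$ attains a minimum $\theta$ on $M\setminus\{\varepsilon\}$. A positive integer multiple of $g-\theta|\cdot|$ is then a weight.

Take a deterministic automaton for $M$ with $m$ states. Call $(z_0,y,z_1)$ a *loop* if $1\le|y|\le m$, $z_0z_1\in M$, and $z_0$ and $z_0y$ lead to the same state. Then $z_0yz_0^{-1}=(z_0yz_1)(z_0z_1)^{-1}\in G$. If $z_0'$ leads to that state as well, then $z_0'z_0^{-1}=(z_0'z_1)(z_0z_1)^{-1}\in G$. Thus the ratio $g(z_0yz_0^{-1})/|y|$ depends only on $y$ and the state.

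Let $\theta$ be the least among these finitely many ratios and the ratios $g(v)/|v|$ for $v\in M$, $0<|v|<m$. Every word in $M$ of length at least $m$ has the form $z_0yz_1=(z_0yz_0^{-1})(z_0z_1)$ for a loop. By induction, $g(v)\ge\theta|v|$ on $M$.

It remains to see that $\theta$ is attained by a word if it is the ratio of a loop. Form a test word with the probe $z_0y^{n_1}z_1$. Here $w_1=w_0z_0$ with $w_0\in M$. Lemma 4 yields cuts $w'$ and $w'v$ as in (1), so
$$w'vw'^{-1}=w_0\,(z_0r_1^kz_0^{-1})\,w_0^{-1}.$$
Hence $v$ is conjugate in $G$ to $z_0r_1^kz_0^{-1}$. This element has a positive power in common with $z_0yz_0^{-1}$, and so $g(v)=\theta|v|$. □

**Lemma 6.** *For every weight $f$, the monoid $M_f$ is commutative.*

*Proof.* Assume that $s,t\in M_f$ do not commute. The primitive roots of $u_1:=s$ and $u_2:=st$ have different lengths, since otherwise they would be equal. For $i=1,2$, let $\Delta_i$ be the set of prefixes $\delta$ of $u_i^\omega$ such that $\delta\in G$ and $\delta^{-1}u_i^k\delta\in M$ for some $k\ge1$. This set contains $\varepsilon$, and $f$ takes only finitely many values on it because $f(u_i)=0$.

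Choose $\delta_1\in\Delta_1$ of maximal and $\delta_2\in\Delta_2$ of minimal weight. Let $y_i=\delta_i^{-1}u_i^{k_i}\delta_i\in M_f$ be corresponding words, and let $d$ be an atom of least positive weight. Form the test word for $s,t$ and the probe $y_1^{n_1}d\,y_2^{n_2}$.

Since $r_1,r_2$ are not conjugate, the runs $R_1,R_2$ are distinct, and by Lemma 4 each contains two cuts of the same phase. Let $\gamma_i\in G$ be the residue of the first of these cuts in $R_i$. By (1), $\gamma_i^{-1}y_i^k\gamma_i\in M$ for some $k\geq1$. As $\delta_iy_i^\omega=u_i^\omega$, this gives $\delta_i\gamma_i\in\Delta_i$. Hence $f(\gamma_1)\le0\le f(\gamma_2)$.

The weights of the two cuts with residues $\gamma_1,\gamma_2$ thus differ by at least $f(d)$. Both lie in the first core, so the morphism $\tau$ of the parse satisfies $f(\tau(x))\ge f(d)$. On the other hand, $f(w)=|\alpha|_xf(d)$. Therefore $f(\tau(x))=f(d)$, and the images of all other variables have weight zero. Exactly one atom of positive weight is used for $x$, and none for any other variable. So the parse singles out $x$, a contradiction. □

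For Lemmas 7 to 9 we fix a weight $f$. By Lemma 6, $M_f\subseteq p^*$ for a primitive word $p$. We choose three words:

- $a$ is the shortest positive power of $p$ in $G$. Thus $G\cap\langle p\rangle=\langle a\rangle$, $f(a)=0$ and $M_f\subseteq a^*$. We do not yet know that $a\in M$.
- $c$ is an atom of least positive weight. It does not commute with $a$.
- $u\in M_f$ is a non-empty word such that $vuv'\in M\iff vu^2v'\in M$ for all words $v,v'$. It exists because the syntactic monoid of $M$ is finite.

The remaining test words are formed with $s=u$ and $t=c$.

A word $q\in G$ is called a *link* if $z_0\,u\,q\,u\,z_2\in M$ for some words $z_0,z_2$ with $z_0\in G$. Every word in $M$ is a link. A link $q\notin a^*$ yields the probe $z_0u^{n_1}q\,u^{n_2}z_2$. For this probe $R_1\ne R_2$, since $uqu$ is not a factor of $p^\omega$. Furthermore $w_1,w_2\in G$, so all residues are in $G$. We call a cut in $R_i$ *aligned* if its residue is in $a^*$.

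**Lemma 7.** *In the test word of a link $q\notin a^*$, there is an aligned cut in $R_1$ that precedes an aligned cut in $R_2$. Consequently, every link belongs to $\langle a\rangle M\langle a\rangle$.*

*Proof.* We first observe:

$(\star)$ If two distinct cuts in $R_i$ have residues of equal weight, then both are aligned.

Indeed, the word between them is in $M_f$, hence a non-empty power of $p$. By Fact 2, both residues are in $p^*\cap G=a^*$.

The residues of two cuts of the same phase differ by a left factor in $\langle p\rangle\cap G=\langle a\rangle$, so they have equal weight. By Lemma 4 and $(\star)$, $R_1$ contains two aligned cuts. Their distance is at least $|p|$, while $R_1$ and $R_2$ share fewer than $|p|$ letters. So the first of them precedes $R_2$. If $R_2$ has an aligned cut as well, then the word between the two cuts is some $a^iqa^j\in M$, as required.

Let $\Phi$ be the set of proper prefixes $\gamma$ of $u$ such that $\gamma\in G$ and
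$$vu\gamma\in M\quad\text{and}\quad(\gamma^{-1}u)\,u\,v'\in M$$
for some words $v,v'$. It contains $\varepsilon$.

Suppose that $R_2$ has no aligned cut. By $(\star)$ and Lemma 4, $R_1$ has a cut with a residue $\gamma\in\Phi$, and $R_2$ has a cut with a residue in $\langle a\rangle\gamma$. Then $\gamma\notin a^*$, so $(\star)$ for $R_1$ gives $f(\gamma)\ne0$. Comparing the first aligned cut of $R_1$ with the cut in $R_2$ gives $f(q)+f(\gamma)\ge0$. We have shown:

$(\star\star)$ If $R_2$ has no aligned cut, then some $\gamma\in\Phi$ satisfies $f(\gamma)\ne0$ and $f(q)+f(\gamma)\ge0$.

It therefore suffices to prove that $f$ vanishes on $\Phi$. Let $\gamma_-,\gamma_+\in\Phi$ have minimal and maximal weight, and assume $f(\gamma_-)<0$. Choose $v,v'$ with $vu\gamma_-\in M$ and $(\gamma_+^{-1}u)uv'\in M$. Then $v\in G$, and the product of these two words shows that
$$q':=\gamma_-(\gamma_+^{-1}u)$$
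is a link. Its weight is negative, so $q'\notin\langle a\rangle M\langle a\rangle$. Hence $(\star\star)$ applies to its test word. But $f(q')+f(\gamma)\le f(\gamma_-)<0$ for all $\gamma\in\Phi$, a contradiction. Thus $f\ge0$ on $\Phi$.

Our hypothesis is preserved if all words and the pattern $\alpha$ are reversed, where a reversed word is given the weight of the original. For non-empty $\gamma\in\Phi$, the reversal of $\gamma^{-1}u$ belongs to the set $\Phi$ of the reversed setting. The inequality just proved then gives $-f(\gamma)=f(\gamma^{-1}u)\ge0$. So $f$ vanishes on $\Phi$. □

In particular, every link either lies in $a^*$ or has weight at least $f(c)$.

Let $\mathcal P$ be the monoid generated by $c$, $a$ and $a^{-1}$. Since $a,c$ is a basis of $\langle a,c\rangle$, every element of $\mathcal P$ has a unique form
$$a^{i_0}c\,a^{i_1}c\cdots c\,a^{i_k}\qquad(i_0,\dots,i_k\in\mathbb Z).$$
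We call $k$ its *degree* and $i_1,\dots,i_{k-1}$ its *gaps*. We can now derive a statement about $M$ that no longer mentions patterns.

**Lemma 8.** *Let $d\in M$, $f(d)>0$, and $B\in\mathbb N$. For some $i,j\in\mathbb Z$, the element $a^ida^j$ has a factorisation into atoms in which every atom that is used exactly once belongs to $\mathcal P$ and has no gap less than or equal to $B$.*

*Proof.* Use the probe $u^{n_1}d\,u^{n_2}$ and $N>B$. The test word is displayed as
$$w=u^{m_0}h_1u^{m_1}\cdots h_ku^{m_k},$$
where all $m_l\ge N$ and each $h_l$ is a displayed $c$ or a displayed $d$. Let $W_l$ be the prefix ending with $h_l$, and $W_0=\varepsilon$. The numbers $H_l:=f(W_l)$ are strictly increasing.

We claim that every cut either lies in some $W_l\langle a\rangle$, or has weight strictly between $H_{l-1}$ and $H_l$ for a displayed $h_l=d$. Let $w=w'w''$ be the division at the cut. For a suitable $l$ we can write
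$$uw'=v\,u\,q_0,\qquad w''u=q_1\,u\,v',\qquad q_0q_1=u^nh_lu^{n'},$$
where $n,n'\ge0$, the factor $h_l$ is the displayed one, and $v,v'\in M$. Then $q_0,q_1\in G$. Since $uw'u$ and $uw''u$ are in $M$, both $q_0$ and $q_1$ are links. If $q_0\in a^*$, then $w'\in W_{l-1}\langle a\rangle$. If $q_1\in a^*$, then $w'\in W_l\langle a\rangle$. Otherwise both have weight at least $f(c)$, so $h_l$ is a displayed $d$ and $H_{l-1}<f(w')<H_l$. This proves the claim.

By Lemma 7, two aligned cuts in the first core enclose a product of pieces equal to some $a^ida^j$. We show that this factorisation is as required. The corresponding positions in the other cores are cuts, too. In the core containing $h_l=d$, they have weights $H_{l-1}$ and $H_l$.

Let $e$ be an atom used exactly once in the factorisation. Its twin lies outside the enclosed stretch of every core. Thus, for each displayed $h_l=d$, the two ends of the twin both have weight at most $H_{l-1}$ or both have weight at least $H_l$. By the claim, these ends lie in $W_m\langle a\rangle$ and $W_{m'}\langle a\rangle$ for some $m\le m'$, and $h_{m+1},\dots,h_{m'}$ are all displayed copies of $c$. So
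$$e\in\langle a\rangle\,W_m^{-1}W_{m'}\,\langle a\rangle\subseteq\mathcal P,$$
and all gaps of $e$ are at least $N$. □

**Lemma 9.** *Let $K$ be the monoid generated by $a$ and the atoms in $\langle a\rangle c\langle a\rangle$. Then $M\subseteq K$. In particular, $a,c$ is a basis of $G$.*

*Proof.* We first show $M\subseteq\mathcal P$. Otherwise take $d\in M\setminus\mathcal P$ of least weight, which is positive. No $a^ida^j$ is in $\mathcal P$, so the factorisation from Lemma 8 uses an atom outside $\mathcal P$. This atom has weight at least $f(d)$ and is therefore used exactly once, contrary to Lemma 8.

Consequently, in any factorisation of an element $a^ida^j$ with $d\in M$, the gaps of the atoms are among the gaps of $d$. Choosing $B$ larger than all of these, we obtain from Lemma 8:

$(\dagger)$ For every $d\in M$ of positive degree, some $a^ida^j$ has a factorisation in which no atom of degree at least two is used exactly once.

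The atoms of degree one are those of the form $a^lca^r$. Their exponents $l$ are bounded below. Indeed, suppose that $a^lca^r$ is a word $v$ and $-l|a|\ge|ca|$. Then $ca^r=a^{-l}v$, and comparing lengths gives $r\ge1$. So $ca$ is a prefix of $p^\omega$, and Fact 2 gives $c\in p^*$, which is false. Symmetrically, the exponents $r$ are bounded below.

Let $l_0,r_0$ be the respective minima and $b:=a^{l_0}ca^{r_0}$. Then $a,b$ is a basis of $G$, and all atoms of degree one lie in $a^*ba^*$. Among them there are atoms
$$\lambda\in a^*b\qquad\text{and}\qquad\rho\in ba^*.$$
From now on we write elements of $\mathcal P$ in the basis $a,b$. Elements of $K$ have no negative exponents in this basis.

Assume $M\not\subseteq K$, and let $k$ be the least degree in $M\setminus K$. Then $k\ge2$. Call $d\in M$ *tight* if $a^ida^j\notin K$ for all $i,j\in\mathbb Z$. For a tight word, the factorisation in $(\dagger)$ uses an atom outside $K$, and uses it at least twice. So every tight word has degree at least $2k$.

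If $d\in M\setminus K$, then $\lambda d\rho$ is tight. To see this, suppose that $a^i\lambda d\rho a^j$ is a product of generators of $K$. The part of this product strictly between its first and its last $b$ lies in $a^*Ka^*=K$. But this part is $d$. Taking $d$ of degree $k$, we obtain $k+2\ge2k$. Hence $k=2$, and tight words have degree at least four.

Let $E$ be the set of elements of $M\setminus K$ of degree two, and let $d=a^lba^mba^r\in E$. Then $m\ge0$, since otherwise $d$ would be tight. Apply $(\dagger)$ to the tight word $\lambda d\rho$ of degree four. The factorisation consists of two copies of an atom $d'=a^{l'}ba^{m'}ba^{r'}\in E$ and of atoms in $a^*$. Comparing the exponents between the four letters $b$, we get
$$l=m'=r\qquad\text{and}\qquad m\ge r'+l'.$$
In particular, the two outer exponents of every member of $E$ are equal and non-negative.

Now choose $d\in E$ with $l+m$ minimal. As $l'+m'\le m/2+l$, we must have $m=0$, and $d'$ attains the minimum as well. The same reasoning for $d'$ gives $m'=0$. So $l=r=0$ and $d=b^2$.

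Since $b^2\notin K$, also $b\notin K$. This makes $\lambda b^2\in M$ tight: in a product of generators of $K$ equal to $a^i\lambda b^2a^j$, the middle $b$ would have to be a generator by itself. But $\lambda b^2$ has degree three, a contradiction. □

It remains to apply Lemma 9 to two opposite weights.

*Proof of Theorem 2.* Let $f$ be a weight, which exists by Lemma 5, and let $a,c,u$ be as above. Let $v$ be a shortest atom in $\langle a\rangle c\langle a\rangle$. By Lemma 9, $a,v$ is a basis of $G$, and
$$M\subseteq\{v,a,a^{-1}\}^*.\tag{2}$$

Define $g:G\to\mathbb Z$ by $g(a)=1$ and $g(v)=0$. Every atom $a^iva^j$ satisfies $i+j\ge0$ by the choice of $v$. So $g\ge0$ on $K\supseteq M$, and $g$ is a weight.

Apply Lemmas 6 and 9 to $g$, with words $a',c'$ in place of $a,c$. Then $v$ is a positive power of $a'\in G$. As $v$ belongs to a basis of $G$, we have $v=a'$. Since $v,c'$ generate $G$ and $g$ is surjective, $g(c')=1$. Moreover, every word in $M$ is a product of copies of $v$ and of atoms in $\langle v\rangle c'\langle v\rangle$.

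Write $u$ as such a product. All factors lie in $M$, and $f(u)=0<f(v)$. So some atom in $\langle v\rangle c'\langle v\rangle$ lies in $M_f\subseteq a^*$. Its value under $g$ is $1$, so it equals $a$. Hence $a\in M$ and $\langle v\rangle c'\langle v\rangle=\langle v\rangle a\langle v\rangle$, which gives
$$M\subseteq\{a,v,v^{-1}\}^*.\tag{3}$$

By (2) and (3), the reduced form in the basis $a,v$ of an element of $M$ contains neither $v^{-1}$ nor $a^{-1}$. Since $a,v\in M$, we conclude $M=\{a,v\}^*$. So $M$ is binary. □

*Proof of Theorem 1.* If $M$ is binary, then an isomorphism $\{0,1\}^*\to M$ effectively translates texts for $L_{\{0,1\}^*}(\alpha)$ into texts for $L_M(\alpha)$, and it maps distinct languages to distinct languages. A successful strategy for $M$ would contradict Fact 4.

If $M$ is commutative, then it is isomorphic to a submonoid of $(\mathbb N,+)$ and has finitely many atoms. Each $L_M(\alpha)$ is then the monoid generated by the finite set
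$$\{v^{|\alpha|_x}\mid v\text{ an atom},\ x\in\mathrm{var}(\alpha)\}.$$
As all languages in the class are monoids, this set is a telltale, and Fact 3 applies.

Finally, let $M$ be neither binary nor commutative. Given a pattern, compute a morphically equivalent succinct pattern $\alpha$. By Theorem 2, every variable of $\alpha$ is marked by some word in $L_M(\alpha)$. It is decidable whether a given word marks a given variable, because the parses of a word can be listed. So a marking word for each variable can be found by exhaustive search. By Lemma 3, these words form a telltale, and Fact 3 completes the proof. □

Thus, for every non-commutative regular monoid with at least three atoms, one word per variable suffices for a telltale, just as for three letters. The proof of Theorem 2 uses regularity only for the existence of a weight and for the choice of $u$. We leave open whether that theorem holds for all non-commutative submonoids of $\Sigma^*$.
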